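# A Sharp Threshold for Clustering Random Hyperplanes with Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

Iterative methods for hyperplane clustering lose accuracy quickly as hyperplanes are added. We determine how much of this loss is unavoidable. Consider $n$ Gaussian points in $\mathbb R^D$, with a fraction $w<1$ on each of $K$ random hyperplanes and the rest Gaussian outliers, where $K,w$ are fixed and $n/D\to\alpha$ as $D\to\infty$. We identify an explicit threshold $\alpha_*$. Above it, an efficient algorithm labels every point correctly using $O(\log D)$ matrix–vector products with the data. Below it, every algorithm using $o(D/\log D)$ such products mislabels a constant fraction of the points, whatever it computes between products. The threshold lies strictly between $w^{-2}$ and $\frac{3\sqrt3}{4}w^{-2}$, and is asymptotic to the upper value as $w\to0$. We also show that $CD/w^2$ points, with $C$ universal, suffice for every arrangement in the Gaussian model, regardless of its angles.

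## 1. Introduction

How many points does it take to cluster $K$ hyperplanes of $\mathbb R^D$? If computation is free, $D$ generic points per hyperplane are enough, since one can search for linearly dependent $D$-tuples. Practical methods need far more.

Ding, Peng and Vidal [1] proposed Hyperplane Arrangement Descent (HARD), which updates all the normals using soft weights. They tested it on random hyperplanes with $50(D-1)$ points each and 30% outliers. HARD outperformed its competitors, but its accuracy fell as $K$ grew. They left two problems open: to cluster more than five hyperplanes accurately, and to prove convergence to the true arrangement.

Behind both is a question that does not depend on the loss function: *when can any iterative method recover the arrangement?* We answer it in high dimensions, for the Gaussian version of their model. The methods we consider access the data through matrix–vector products and are otherwise unrestricted.

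**Table 1:** The three regimes for $K$ random hyperplanes, each holding a fraction $w$ of the points. Exhaustive search already succeeds for $\alpha>1/w$.

| $\alpha=\lim n/D$ | achieved with $O(\log D)$ products | impossible with $o(D/\log D)$ products |
|---|---|---|
| $\alpha<w^{-2}$ | | any correlation with a normal |
| $w^{-2}<\alpha<\alpha_*$ | correlation with every normal | consistent recovery of a normal |
| $\alpha>\alpha_*$ | exact clustering | |

**Our Contributions.** Throughout, $K$ and $w$ are fixed and $D\to\infty$.

- *Algorithm.* We give a one-shot method that needs no warm start and recovers a random arrangement exactly whenever $\alpha>\alpha_*$ (Theorem 5.1).
- *Matching lower bound.* Below $\alpha_*$, no algorithm with $o(D/\log D)$ products succeeds (Theorem 5.2). This uses no hardness conjecture.
- *The threshold.* Each hyperplane needs between $D/w$ and $1.3D/w$ points (Theorem 4.1). At a fixed outlier ratio, the total therefore grows as $K^2D$. With the proportions of [1], 27 hyperplanes can be clustered in this model and 28 cannot (Corollary 6.1).
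- *Arbitrary angles.* Up to a universal constant, no arrangement needs more points than a random one (Theorem 5.3).

## 2. Prior Art

**Hyperplane clustering.** Generalized PCA [2] fits a polynomial with $\binom{D+K-1}{K}$ coefficients. Dual Principal Component Pursuit (DPCP) tolerates a number of outliers quadratic in the number of inliers, up to dimension-dependent factors [3]. The guarantees for HARD concern coordinate-wise minimizers and critical points [1].

For Gaussian mixtures of hyperplanes or regressions, a series of works reduced the running time from exponential in $K$ [4] to subexponential [5], quasi-polynomial [6] and, for regressions, polynomial [7]. These works do not locate a sample threshold. Thresholds are known for related single-structure problems, such as Tyler's estimator [8] and, up to logarithms, planted regression [9].

**Message passing.** The middle stage of our algorithm is Bayes-optimal approximate message passing (AMP), analyzed by state evolution [10, 11]. This construction is standard for multi-index models and mixed regression [12–14].

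AMP is known to be optimal among first-order methods that take a *bounded* number of steps and satisfy regularity assumptions [15, 16]. Those results do not cover a number of iterations or restarts that grows with $D$. Query lower bounds for PCA appear in [17].

Our lower bound uses Gaussian conditioning [18] and the orthogonalization viewpoint of [16]. What is new is that it reaches the AMP threshold for an almost linear number of arbitrary, exactly answered queries.

## 3. Overview: Formulation and Algorithm

### 3.1. Problem Setup

**Data.** Fix $K\ge1$ and $0<w<1$ with $w_0:=1-Kw\ge0$. The normals $b_1^*,\dots,b_K^*$ are independent and uniform on $\mathbb S^{D-1}$. Given the normals, the rows $x_j$ of $X\in\mathbb R^{n\times D}$ are independent:

- with probability $w$, a point has label $k\ge1$ and law $N(0,I-b_k^*b_k^{*\top})$;
- with probability $w_0$, it has label $0$ and law $N(0,I)$.

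We let $n/D\to\alpha\in(0,\infty)$ and write *w.h.p.* for "with probability tending to one". Algorithms know $K,w,\alpha$. Recovery is understood up to signs and a permutation of the hyperplanes.

**Algorithms.** A *$T$-product algorithm* accesses $X$ through at most $T$ products $Xv$ or $X^\top u$. Each query may be any measurable function of the previous answers and of a random seed, and the answers are exact. The output is at most $K$ unit vectors and a labeling.

This class contains subgradient methods on the HARD and DPCP objectives. It also contains HARD, K-Hyperplanes and expectation maximization when their eigenproblems are solved by power or Lanczos iterations. All products are counted, including those used in restarts.

### 3.2. The Algorithm

Let $z\in\mathbb R^K$ be standard Gaussian, except that coordinate $k$ is zero when the label is $k\ge1$. It models the signed distances from a point to the hyperplanes. Estimated normals of quality $\sigma\ge0$ will provide a noisy version
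$$y=\sqrt\sigma\,z+g,\qquad g\sim N(0,I_K).$$
Put $q=\sigma/(1+\sigma)$. The posterior probability of label $k\ge1$ is
$$\pi_k(y)=\frac{w\,\ell(y_k)}{L(y)},\qquad \ell(t)=\sqrt{1+\sigma}\,e^{-qt^2/2},\qquad L(y)=w_0+w\sum_{i=1}^K\ell(y_i),$$
and $\pi_0=w_0/L$. Define the weighted residuals $\psi$ and the function $h$ by
$$\psi_k(y)=-\sqrt\sigma\,\pi_k(y)\,y_k,\qquad h(\sigma)=\mathbb E\big[\pi_1(y)^2y_1^2\big].$$
Since $(1+\sigma)\mathbb E[z_k\mid y]=\sqrt\sigma(1-\pi_k)y_k$, sign and permutation symmetry give
$$\psi(y)=\mathbb E[z-\sqrt\sigma g\mid y],\qquad \mathbb E[\psi\psi^\top]=\sigma h(\sigma)I.\tag{1}$$

**Algorithm 1.**

1. Hold out each point with a small probability $\eta$, replacing it by an artificial Gaussian outlier. Call the resulting matrix $X'$, and approximate its $K$ least right singular vectors.
2. Use the held-out points to turn these vectors into an initial estimate $F^0\in\mathbb R^{D\times K}$ of known quality $\sigma_0>0$ (§A.3).
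3. Starting from $\Psi^{-1}=0$, repeat a constant number of times:
$$Y^t=X'F^t-\sigma_t^{-1/2}\Psi^{t-1},\qquad \Psi^t=\psi(Y^t),\qquad F^{t+1}=\frac{X'^\top\Psi^t-n\kappa_tF^t}{D\sqrt{\sigma_{t+1}}}.\tag{2}$$
Here $\sigma_{t+1}=\alpha\sigma_th(\sigma_t)$ and $\kappa_t=\mathbb E[\partial_1\psi_1]$. The map $\psi$ acts on rows. These quantities are evaluated at $\sigma_t$ and at the weight $(1-\eta)w$.
4. Refine each column by trimmed gradient steps, and label the points by their residuals (Lemma A.2).

As in HARD, each normal is updated from softly weighted residuals, with weights that depend on all the normals.

## 4. Analysis of the Threshold

The recursion for $\sigma_t$ makes progress exactly when $\alpha h(\sigma_t)>1$. We therefore define
$$\alpha_*(K,w)=\frac1{\inf_{\sigma\ge0}h(\sigma)}.$$

**Theorem 4.1.** *The function $h$ is continuous and $h(0)=w^2$. Moreover:*

*(a)* $\displaystyle 1<w^2\alpha_*\le(1-w)\frac{3\sqrt3}4+w\frac{27}{16\sqrt2}<\frac{3\sqrt3}4.$

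*(b) As $w\to0$, $w^2\alpha_*\to3\sqrt3/4$, uniformly over $K\le1/w$.*

*(c) For fixed $w$, $\alpha_*(K,w)$ is strictly decreasing in $K$.*

Part (c) supports the case for one-shot estimation made in [1]. Estimating the hyperplanes jointly requires strictly fewer points than would be needed if the other clusters were unstructured outliers. By (b), the relative gain vanishes as $w\to0$.

## 5. Recovery and Its Limits

**Theorem 5.1.** *Consider the model of §3.1.*

*(a) If $\alpha h>1$ on $[0,\sigma]$, then Steps 1–3 use $O(\log D)$ products and w.h.p. return unit vectors with $\langle\hat b_k,b_k^*\rangle^2\ge\sigma/(1+\sigma)$ for every $k$.*

*(b) If $\alpha>\alpha_*$, then Algorithm 1 w.h.p. labels every point correctly, using $O(\log D)$ products and $O(D^2\log D)$ arithmetic operations.*

Once the labels are known, one null-space computation per cluster gives the normals exactly. The converse is our main result.

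**Theorem 5.2.** *Consider the model of §3.1, and let $\sigma>0$ satisfy $\alpha h(\sigma)<1$. For every $T$-product algorithm with $T=o(D/\log D)$, the following hold w.h.p.*

*(a) Every output vector $\hat b$ satisfies $\langle\hat b,b_k^*\rangle^2\le\sigma/(1+\sigma)$ for every $k$.*

*(b) At least $\frac12\mathrm{err}(\sigma)\,n$ points are mislabeled, where $\mathrm{err}(\sigma)=1-\mathbb E\max_{0\le k\le K}\pi_k(y)>0$.*

Such a $\sigma$ exists whenever $\alpha<\alpha_*$. It can be taken arbitrarily small when $\alpha<w^{-2}$. Together with Theorem 5.1, this proves Table 1.

The proof replaces the data matrix by a Gaussian channel. We show that a run of the algorithm can be simulated from one noisy observation $y_j$ per point and $O(T)$ exact linear measurements. We then show that the exact measurements are too few to help.

Random normals are nearly orthogonal. The next theorem shows that other angles cost at most a constant factor in the number of points.

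**Theorem 5.3.** *There is a universal constant $C$ with the following property. In §3.1, allow arbitrary normals, and arbitrary fixed cluster probabilities $w_k\ge w$ for $k\ge1$. Let $\Delta\in(0,1]$, which may depend on $D$, be a known lower bound on the sines of the angles between the normals. If $\alpha\ge C/w^2$, then an algorithm w.h.p. labels every point correctly, using $O(\log^2(D/\Delta))$ products and time polynomial in $D$ and $\log(2/\Delta)$.*

The constants in this product count and running time depend exponentially on $K$.

## 6. The Benchmark of HARD

**Corollary 6.1.** *In the model of §3.1, take $50D$ points per hyperplane and 30% outliers, so that $w=0.7/K$ and $\alpha w=50$.*

- *If $K\le27$, Algorithm 1 clusters exactly w.h.p.*
- *If $K\ge28$, w.h.p. every output of an $o(D/\log D)$-product algorithm is at least $45^\circ$ from every normal.*

Thus, in high dimensions, the obstacle at five hyperplanes can be overcome, but there is a barrier at 28.

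## 7. Conclusion and Limitations

We located the sample size at which the number of products needed to cluster random hyperplanes drops from nearly linear in $D$ to logarithmic.

The results assume noiseless Gaussian inliers, Gaussian outliers, fixed $K$ and $D\to\infty$. They give no guarantee at the dimensions $D\le27$ tested in [1]. The lower bound concerns products with the unnormalized matrix $X$. It does not cover algorithms that read the whole matrix, for example to normalize its rows or compute a dense factorization. Whether any polynomial-time algorithm succeeds below $\alpha_*$ remains open.

## A. Proofs

Matrix norms are operator norms unless marked otherwise. Random $o(\cdot)$ terms are meant in probability. We use standard singular value bounds from [20].

For random normals, write $[b_1^*,\dots,b_K^*]=B\Gamma$, where $B^\top B=I$ and $\Gamma$ is the square root of the Gram matrix. The frame $B$ is uniformly distributed and independent of $\Gamma$, and $\Gamma\to I$ in probability. We condition on $\Gamma$ and treat it as a deterministic sequence tending to $I$. Then
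$$X=ZB^\top+G,\qquad Z=XB,\qquad G=X(I-BB^\top).$$
The rows of $Z$ are i.i.d. and independent of $B$. Given label $k\ge1$, a row has law $N(0,I-c_kc_k^\top)$, where $c_k$ is the $k$th column of $\Gamma$. Given $B$, $Z$ and the labels, $G$ is a standard Gaussian map from $B^\perp$ to $\mathbb R^n$.

### A.1. The Threshold

**Proof of Theorem 4.1.** Write $\mathbb E_1$ for expectation given label 1. Under it, $y_1\sim N(0,1)$, and the other coordinates are independent $N(0,1+\sigma)$ variables with $\mathbb E_1\ell(y_k)=1$. By Bayes' rule,
$$h(\sigma)=w\,\mathbb E_1[y_1^2\pi_1]=w^2\,\mathbb E_1\big[y_1^2\ell(y_1)/L\big].\tag{3}$$
Dominated convergence gives continuity, $h(0)=w^2$, and $h(\sigma)\to w$ as $\sigma\to\infty$.

Express $y$ through standard normal variables. The derivative of $\pi_1$ in $\sigma$ is polynomially bounded in them, so we may differentiate under the expectation. From $\ell(t)=1+\sigma(1-t^2)/2+O(\sigma^2)$ we get $h'(0)=-w^2(1-w)<0$. Hence the infimum of $h$ is attained at some $\sigma>0$, and $w^2\alpha_*>1$.

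For $t\sim N(0,1)$ we have $\mathbb E[t^2e^{-rt^2/2}]=(1+r)^{-3/2}$. Also $\mathbb E_1[L\mid y_1]=1-w+w\ell(y_1)$. Cauchy–Schwarz and (3) give
$$\frac8{27}=\big(\mathbb E_1y_1^2e^{-y_1^2/4}\big)^2\le\frac h{w^2}\,\mathbb E_1\frac{y_1^2e^{-y_1^2/2}L}{\ell(y_1)}=\frac h{w^2}\left[(1-w)\frac{(1-q)^{1/2}}{(2-q)^{3/2}}+\frac w{2^{3/2}}\right].$$
The fraction involving $q$ is largest at $q=1/2$, where it equals $2/\sqrt{27}$. This proves (a).

For (b), take $\sigma=1$, so that $\mathbb E_1[y_1^2\ell(y_1)]=4/\sqrt{27}$. The variable $L'=L-w\ell(y_1)$ is independent of $y_1$ and has mean $1-w$. It has at most $1/w$ random summands, which are independent and lie in $[0,\sqrt2w]$. For $w<\epsilon<1$, Hoeffding's inequality and $\ell(y_1)/L\le1/w$ give
$$\frac{h(1)}{w^2}\le\frac4{(1-\epsilon)\sqrt{27}}+\frac1we^{-(\epsilon-w)^2/w}.$$
Let $w\to0$ and then $\epsilon\to0$, and combine with (a).

For (c), adding a hyperplane replaces a constant $w$ in $L$ by an independent variable of mean $w$. By Jensen's inequality, this strictly increases (3) at every $\sigma>0$. The minimum is attained at such a $\sigma$, so it strictly increases too. ∎

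**Proof of Corollary 6.1.** Here $\alpha w^2=35/K$. For $K\le26$ this exceeds $3\sqrt3/4$. For $K=27$, Theorem 4.1(a) gives $w^2\alpha_*<1.296296<35/27$. Theorem 5.1 applies in both cases.

For $K\ge28$, take $\sigma=1$. Then $L'\ge0.3$, its mean is $\mu\ge0.975$, and its variance is at most $0.7w(2/\sqrt3-1)<0.00271$. The identity
$$\frac1x=\frac1\mu-\frac{x-\mu}{\mu^2}+\frac{(x-\mu)^2}{\mu^2x}$$
gives $\mathbb E_1[1/L']<1.036$. Hence $\alpha h(1)<\frac{35}{28}\cdot\frac4{\sqrt{27}}\cdot1.036<1$, and Theorem 5.2 applies. ∎

### A.2. The Lower Bound

A single exact linear measurement can reveal a whole discrete vector. The next lemma shows that this cannot happen when the nonzero entries are Gaussian.

**Lemma A.1.** *Let $(k_j,\zeta_j)\in\{0,\dots,K\}\times\mathbb R^K$, $j\le n$, be independent. Given $k_j$, suppose that coordinate $k_j$ of $\zeta_j$ is zero (if $k_j\ge1$), and that the other coordinates are Gaussian with covariance at least $cI$.*

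*A procedure makes $m$ adaptive exact scalar linear measurements of $\zeta=(\zeta_j)_j$ and outputs $\hat\xi$. For each possible output $\xi$ and each $J\subset[n]$ with $|J|\le m$, let $\mathcal E(\xi,J)$ be an event of probability at most $p$ that depends only on the pairs with $j\notin J$. Then*
$$\mathbb P\big(\|\zeta\|_\infty\le n\text{ and }\mathcal E(\hat\xi,J)\text{ holds for all }|J|\le m\big)\le n^{O(m)}p,$$
*where the implied constant depends only on $K$ and $c$.*

*Proof.* Fix the procedure's seed. Call a coordinate *free* if the labels do not force it to vanish. We perform Gaussian elimination as the measurements arrive.

At step $t$, subtract multiples of the earlier normalized forms from the new form, so that its coefficients at the earlier pivots vanish. If the result vanishes on all free coordinates, its value is zero, and we record $i_t=\varnothing$. Otherwise, let the pivot $i_t$ be the first free coordinate whose coefficient has the largest absolute value. Divide by that coefficient, and record the value $s_t$ of the normalized form.

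The records determine the entire run. If $\|\zeta\|_\infty\le n$, then $|s_t|\le Kn^2$.

Fix one of the at most $(Kn+1)^m$ pivot sequences, and let $J$ be the set of rows containing its pivots. Condition on the labels and on all non-pivot coordinates. If this pivot sequence can occur, its coordinates are free, and their conditional density is at most $C^m$.

Replacing $\zeta_{i_t}$ by $s_t$ adds to it a function of $s_1,\dots,s_{t-1}$, the later pivots and the non-pivot coordinates. These successive shears preserve Lebesgue measure. After this change of variables, the output is a function $\xi(s)$ of $s$ alone.

By Fubini's theorem, this pivot sequence contributes at most
$$C^m\int_{\|s\|_\infty\le Kn^2}\mathbb P\big(\mathcal E(\xi(s),J)\big)\,ds\le(2CKn^2)^mp.$$
Summing over the pivot sequences completes the proof. ∎

**Proof of Theorem 5.2.** Append the output vectors to the list of queries $Xv$. Below, conditioning on $Z$ includes conditioning on the labels.

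*Step 1: A stronger oracle.* We maintain subspaces $\mathcal V_t\subset\mathbb R^D$ and $\mathcal U_t\subset\mathbb R^n$, with $\dim\mathcal V_t=t$ and $X^\top\mathcal U_t\subset\mathcal V_t$. The *history* contains the seed and the restrictions of both $X$ and $B^\top$ to $\mathcal V_t$. It answers all queries in $\mathcal V_t$ or $\mathcal U_t$. So each new query may be taken to be of one of two types.

- A *right step* queries a unit vector $v\perp\mathcal V_t$.
- A *left step* queries a unit vector $u\perp\mathcal U_t$. We add $u$ to $\mathcal U_t$, and let $v$ be the normalized component of $X^\top u$ orthogonal to $\mathcal V_t$.

In both cases we add $v$ to $\mathcal V_t$ and reveal $v$, $Xv$ and $B^\top v$. Two properties hold by induction.

**(P1)** Given $Z$ and the history, the law of $(X,B)$ is invariant under $(X,B)\mapsto(XO^\top,OB)$, for every orthogonal $O$ fixing $\mathcal V_t$ pointwise.

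**(P2)** Given also $B$, the restriction of $G$ to $(\operatorname{span}B+\mathcal V_t)^\perp$ is a standard Gaussian map into $\mathcal U_t^\perp$.

Property (P1) holds initially. In a left step, $v$ is equivariant under these rotations, while $Xv$ and $B^\top v$ are invariant. Conditioning therefore preserves invariance under the stabilizer of $v$. In a right step, the new observations are invariant under that stabilizer.

Property (P2) is Gaussian conditioning. Given $Z$ and $B$, the history consists of adaptive linear observations of $G$, namely $G$ on $\mathcal V_t$ and $G^\top$ on $\mathcal U_t$. Moreover, $G^\top\mathcal U_t\subset\operatorname{span}B+\mathcal V_t$.

*Step 2: An exact recursion.* Apply Gram–Schmidt to the successive vectors $v$, using the form $v^\top(I-BB^\top)v'$. This form is known from the history, and by (P1) and (P2) it is almost surely positive definite on $\mathcal V_t$. We obtain a basis
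$$f_s=e_s+Ba_s,\qquad s\le t,$$
where the $e_s\in B^\perp$ are orthonormal and $a_s\in\mathbb R^K$. Put $S_t=\sum_{s\le t}a_sa_s^\top$. Since $f_r^\top f_s=\delta_{rs}+a_r^\top a_s$, the projector onto $\mathcal V_t$ satisfies
$$B^\top P_{\mathcal V_t}B=I-(I+S_t)^{-1}.\tag{4}$$
To prove (a), it suffices to show that $S_t\prec\sigma I$ throughout the run.

By (P2), a right step has $Ge_{t+1}=P_{\mathcal U_{t+1}}^\perp\gamma_{t+1}$, for a fresh $\gamma_{t+1}\sim N(0,I_n)$. The component of $\gamma_{t+1}$ in $\mathcal U_{t+1}$ is auxiliary randomness.

In a left step, the component of $G^\top u$ orthogonal to $e_1,\dots,e_t$ is $\chi e_{t+1}$. Here $\chi^2$ is a fresh chi-square variable with $D-K-t$ degrees of freedom. Then $Ge_{t+1}=\chi u+P^\perp_{\mathcal U_{t+1}}\gamma_{t+1}$, again with $\gamma_{t+1}$ fresh. As $u\perp\mathcal U_t$, we have $u^\top Ge_s=u^\top\gamma_s$ for $s\le t$. Therefore
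$$X^\top u=\sum_{s\le t}(u^\top\gamma_s)f_s+\chi e_{t+1}+BR_t^\top u,\qquad R_t:=Z-\sum_{s\le t}\gamma_sa_s^\top.$$
It follows that
$$a_{t+1}=R_t^\top u/\chi\qquad\text{in a left step.}\tag{5}$$

In a right step, (P1) and (4) give $B^\top v=(I+S_t)^{-1/2}\theta$. Here $\theta$ consists of $K$ coordinates of a fresh uniform unit vector in $\mathbb R^{D-t}$. Equation (4) and the Sherman–Morrison formula yield
$$\|a_{t+1}\|^2\le\|I+S_t\|\frac{\|\theta\|^2}{1-\|\theta\|^2},\qquad \mathbb E\frac{\|\theta\|^2}{1-\|\theta\|^2}=\frac K{D-t-K-2}.\tag{6}$$

*Step 3: Removing $X$ and $B$.* Add the vectors $y_s=Za_s+\gamma_s$ to the history. They are functions of the old history and the auxiliary randomness, so (P1) and (P2) still hold. We claim that the history can be generated from three sources:

- the vectors $y_s$;
- the exact values $Z^\top u$ at left steps;
- randomness independent of $Z$.

In a right step, draw $\theta$, which determines $a_{t+1}$ and $f_{t+1}$.

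In a left step, draw $\chi$ and compute $a_{t+1}$ from (5), using $R_t=Z(I+S_t)-\sum_sy_sa_s^\top$. By (P1), $v$ is a uniform unit vector in $\mathcal V_t^\perp$, independent of $Z$, $\chi$ and $\gamma_{t+1}$. The vector $v$ and the known inner products $f_r^\top f_s$ then determine $f_{t+1}$.

In either case,
$$Xf_{t+1}=P_{\mathcal U_{t+1}}Za_{t+1}+P^\perp_{\mathcal U_{t+1}}y_{t+1}+\chi u,$$
where the last term is omitted in a right step. All these terms are available, which proves the claim.

*Step 4: One noisy observation suffices.* Let $Y=\sqrt\sigma Z+W$, where $W$ is an independent standard Gaussian matrix. Stop the run as soon as a newly computed $a_t$ makes $\|S_t\|\ge\sigma$. Until then, we generate the $y_s$ from $Y$.

Put $H_t=\sigma I-S_t$ and $M_t=\sqrt\sigma Y-\sum_{s\le t}y_sa_s^\top$. With $a=a_{t+1}$ and a fresh standard Gaussian vector $\gamma'$, set
$$y_{t+1}=M_tH_t^{-1}a+\sqrt{1-a^\top H_t^{-1}a}\;\gamma'.$$
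The square root is real because $H_t-aa^\top\succ0$.

We check by induction that, given $Z$ and the history, $W_t:=M_t-ZH_t$ has independent $N(0,H_t)$ rows. This holds at $t=0$. If it holds at $t$, then $\gamma_{t+1}=y_{t+1}-Za$ is standard Gaussian. Each of its entries has covariance $a$ with the corresponding row of $W_t$. Hence $W_{t+1}=W_t-\gamma_{t+1}a^\top$ is independent of $\gamma_{t+1}$ and has row covariance $H_{t+1}$.

The stopped run therefore has the correct joint law with $Z$. It uses only $Y$, independent randomness, and at most $KT$ exact scalar measurements of $Z$. Furthermore,
$$R_t=R+W_t,\qquad R:=Z-\sqrt\sigma W=(1+\sigma)Z-\sqrt\sigma Y.\tag{7}$$

*Step 5: The exact measurements do not help.* Let $U$ have the left queries of the stopped run as its orthonormal columns. Put $E=Z-\mathbb E[Z\mid Y]$. We claim that
$$\|U^\top E\|=o(\sqrt n).\tag{8}$$

Condition on $Y$. The rows of $\zeta=Z\Gamma$ and their labels satisfy the hypotheses of Lemma A.1, with $c=1/(2+2\sigma)$ for large $D$.

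Fix $\epsilon>0$. For a large enough constant $r$, w.h.p. the rows of $E$ with $\|Y_j\|>r$ have total squared norm at most $\epsilon^2n$. Also, w.h.p. all rows of $E$ and $\zeta$ have squared norm $O(\log n)$. Any $KT$ rows of $E$ thus have total squared norm $o(n)$.

Let $E^J$ be $E$ with the rows in $J$ and the rows with $\|Y_j\|>r$ set to zero. Given $Y$, its rows are independent, centered and $O(r)$-subgaussian. For fixed $U$ and $J$, a net argument gives
$$\mathbb P\big(\|U^\top E^J\|\ge\epsilon\sqrt n\mid Y\big)\le e^{O(T+K)-\Omega(n)}.$$
On the events above, $\|U^\top E\|\ge3\epsilon\sqrt n$ implies $\|U^\top E^J\|\ge\epsilon\sqrt n$ for every $|J|\le KT$. By Lemma A.1, this has probability at most $n^{O(T)}e^{-\Omega(n)}=o(1)$. This proves (8).

*Step 6: Conclusion.* The rows of $\hat R=\mathbb E[R\mid Y]$ are i.i.d. Each is a continuous function of $(\Gamma,Y_j)$ and is bounded by a constant multiple of $\|Y_j\|$. By (1) and the law of large numbers, $\hat R^\top\hat R/n\to\sigma h(\sigma)I$. Since $R-\hat R=(1+\sigma)E$, equation (8) gives
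$$\|U^\top R\|^2\le(\sigma h(\sigma)+o(1))\,n.$$

By Step 4, the sum of $\|W_t^\top u\|^2$ over the left steps has expectation at most $\sigma KT=o(n)$. W.h.p. every $\chi^2$ is at least $(1-o(1))D$. By (5) and (7), the left steps therefore contribute a matrix of norm at most $\alpha\sigma h(\sigma)+o(1)$ to the final $S_t$. By (6), the right steps contribute $o(1)$.

These bounds include the step at which the run would be stopped. Since $\alpha\sigma h(\sigma)<\sigma$, w.h.p. the run is never stopped. Now (4) proves (a).

For (b), the labels are independent given $Y$, and their average Bayes error tends to $\mathrm{err}(\sigma)$. Fix a labeling and a set $J$ with $|J|\le KT$. Consider the event that, under some permutation, fewer than $\frac12\mathrm{err}(\sigma)n$ points outside $J$ are mislabeled. By Hoeffding's inequality, w.h.p. over $Y$ its conditional probability is $e^{-\Omega(n)}$. Lemma A.1 extends this conclusion to the labeling that the algorithm outputs. ∎

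### A.3. Recovery Above the Threshold

We begin with the final refinement, which also serves for Theorem 5.3.

**Lemma A.2.** *In the setting of Theorem 5.3, assume only that $\alpha w>1$. There is a constant $c_0>0$, depending on $K,w,\alpha$, such that the following holds w.h.p. From any unit vector $u_0$ with $\sin\angle(u_0,b_k^*)\le c_0\Delta$, the points with label $k$ can be identified exactly using $O(\log(D/\Delta))$ products.*

*Proof.* Write $b=b_k^*$, and call the points with label $k$ inliers. There are constants $\Lambda,\epsilon,c>0$ such that, for any fixed $s>0$, the following hold w.h.p.

1. $\|X\|^2\le\Lambda n$.
2. After any $\epsilon n$ inliers are deleted, the matrix of the remaining inliers has least squared singular value at least $cn$ on $b^\perp$.
3. At most $sn$ other points have $|x_j^\top b|\le s\Delta$, and none has $|x_j^\top b|\le\Delta D^{-2}$.

For item 2, an $m\times d$ Gaussian matrix has least singular value at least $\sqrt m-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$. Use $\alpha w>1$ and take a union bound over the deleted sets. Item 3 holds because, for every other label, $x_j^\top b$ is Gaussian with standard deviation at least $\Delta$.

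Put $r=\sqrt{\Lambda/\epsilon}$, $\nu=c/(2\Lambda)$ and $\rho_t=(1-\nu)^tc_0\Delta$. Iterate
$$u_{t+1}=u_t-\frac1{\Lambda n}\sum_{j:\,|x_j^\top u_t|\le r\rho_t}x_jx_j^\top u_t.$$
Write $u_t=\beta_tb+\delta_t$ with $\delta_t\perp b$, choosing the sign of $b$ so that $\beta_0>0$. Suppose that $\|\delta_t\|\le\rho_t$ and $\beta_t\ge1/2$.

By item 1, at most $\epsilon n$ inliers are omitted from the sum. The inliers leave $\beta_t$ unchanged and, by item 2, contract $\delta_t$ by a factor of at most $1-2\nu$.

If $c_0$ is small, every other point in the sum has $|x_j^\top b|\le s\Delta$ or $|x_j^\top\delta_t|\ge s\Delta/4$. There are at most $(s+16\Lambda c_0^2/s^2)n\le2sn$ such points. Their contribution has norm at most $r\sqrt{2s/\Lambda}\,\rho_t$. This is at most $\nu\rho_t$ if we choose first $s$ and then $c_0$ small enough.

Hence $\|\delta_{t+1}\|\le\rho_{t+1}$. The total change in $\beta_t$ is at most $\nu\sum_t\rho_t\le c_0$, so the induction continues.

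After $O(\log D)$ steps, $\rho_t\le\Delta D^{-5}$. By items 1 and 3, the inliers are then exactly the points with $|x_j^\top u_t|\le\Delta D^{-3}$. ∎

**Proof of Theorem 5.1.** The matrix $X'$ follows our model with weight $w'=(1-\eta)w$. The function $h$ is jointly continuous in $\sigma$ and the weight. So for small $\eta$ we still have $\alpha h>1$ on $[0,\sigma]$, and in particular $\alpha w'^2>1$. Since $X'$ has positive outlier probability, $\psi$ is Lipschitz.

*Step 1: Spectral initialization.* We use the following result of [19]. For Gaussian data whose covariance has $K$ eigenvalues equal to $1-w'<1-\alpha^{-1/2}$ and all others equal to one, the $K$ least sample eigenvalues converge to
$$(1-w')\Big(1-\frac1{\alpha w'}\Big)<(1-\alpha^{-1/2})^2.$$

This applies to $X'$. Indeed, $Z^\top Z/n\to(1-w')I$, so a rotation of $\mathbb R^n$ takes $Z$ to within $o(\sqrt n)$ of a Gaussian matrix with that covariance. The rotation preserves the law of $G$.

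On $B^\perp$, the least singular value of $X'/\sqrt n$ tends to $1-\alpha^{-1/2}$. By interlacing, there is a constant gap after the $K$ least eigenvalues. Subspace iteration therefore finds, with $O(\log D)$ products, an orthonormal $V\in\mathbb R^{D\times K}$ spanning their eigenspace up to error $o(1)$.

For a unit vector $v$ in the span of $V$, the quantity $\|X'v\|/\sqrt n$ stays a constant below $1-\alpha^{-1/2}$. As $\|X'\|=O(\sqrt n)$, such a $v$ stays a constant distance from $B^\perp$. Thus w.h.p. the least singular value of $Q=B^\top V$ is at least a constant $c>0$.

*Step 2: An initial estimate with independent noise.* Let $X''$ contain the $m=(\eta+o(1))n$ held-out points, and put $P=X''V$. The rows of $P$ follow a mixture of $N(0,I)$ and the laws $N(0,I-q_kq_k^\top)$, where $q_k=V^\top b_k^*$. Their second and fourth Hermite moment tensors are
$$-w\sum_kq_k^{\otimes2}\qquad\text{and}\qquad3w\sum_kq_k^{\otimes4}.$$

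Estimate both tensors, whiten with the first, and diagonalize a random contraction of the second. The dimension $K$ is fixed and the $q_k$ are uniformly linearly independent, so this recovers them with error $o(1)$, up to signs and order. We obtain $\hat Q$ with $Q\hat Q^{-1}=\Pi+o(1)$ for a signed permutation matrix $\Pi$.

Consider $\Theta=V-X''^\top P/m$. By the law of large numbers, its projection onto $\operatorname{span}(B,V)$ is $wBQ+o(1)$. On the orthogonal complement, $X''$ is standard Gaussian and independent of $X'$ and $P$. Hence
$$\Theta\hat Q^{-1}/w=B\Pi+\Xi+o(1),$$
where, given $X',B,V,P,\hat Q$, the rows of $\Xi$ are independent $N(0,\Omega/D)$ vectors with
$$\Omega=\frac D{w^2m^2}\hat Q^{-\top}P^\top P\hat Q^{-1}.$$

The algorithm knows $\Omega$, and w.h.p. $\Omega\preceq\sigma_0^{-1}I$ for a constant $\sigma_0>0$. Add independent noise with row covariance $(\sigma_0^{-1}I-\Omega)/D$, and multiply by $\sqrt{\sigma_0}$. This gives
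$$F^0=\sqrt{\sigma_0}B\Pi+\Xi_0+o(1),$$
where $\Xi_0$ has i.i.d. $N(0,1/D)$ entries independent of $X',B,\Pi$. Recursion (2) is equivariant under signed permutations, so we may take $\Pi=I$.

*Step 3: State evolution.* Changing $Z$ by $o(\sqrt n)$, we may assume that its rows have the law of $z$ in §3.2. Starting from $E^0=(I-BB^\top)\Xi_0$ and $\bar\Psi^{-1}=0$, consider
$$W^t=GE^t-\sigma_t^{-1/2}\bar\Psi^{t-1},\qquad\bar\Psi^t=\psi(\sqrt{\sigma_t}Z+W^t),\qquad E^{t+1}=\frac{G^\top\bar\Psi^t-n\kappa_tE^t}{D\sqrt{\sigma_{t+1}}}.$$
This is a standard AMP recursion for the Gaussian matrix $G$. Its nonlinearities are Lipschitz, and its initialization is independent of $G$.

State evolution [10, 11] states the following for each fixed $t$. The empirical law of the rows of $(Z,W^t)$ converges, with second moments, to that of $(z,g)$. Here $g$ is an independent centered Gaussian with covariance $\lim E^{t\top}E^t$. Moreover, $E^{(t+1)\top}E^{t+1}\to\alpha\,\mathbb E[\psi\psi^\top]/\sigma_{t+1}$. By (1) and induction, all these covariances equal $I$.

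Stein's identity and (1) now give
$$\frac1nZ^\top\bar\Psi^t-\sqrt{\sigma_t}\kappa_tI\;\to\;\mathbb E[(z-\sqrt{\sigma_t}g)\psi^\top]=\sigma_th(\sigma_t)I.$$
Substitute $X'=ZB^\top+G$ in (2). Using this limit, $\|X'\|=O(\sqrt n)$ and the Lipschitz property of $\psi$, we obtain inductively
$$F^t=E^t+\sqrt{\sigma_t}B+o(1),\qquad\Psi^t=\bar\Psi^t+o(\sqrt n).$$

The normalized $k$th column of $F^t$ thus has squared inner product $\sigma_t/(1+\sigma_t)+o(1)$ with $b_k^*$. The sequence $\sigma_t$ grows geometrically until it exceeds $\sigma$. This proves (a).

For (b), choose $\sigma$ large enough to apply Lemma A.2 with $\Delta=1/2$. The lemma applies because $\alpha w>1/w>1$. ∎

### A.4. Arbitrary Arrangements

We localize around a current estimate by Gaussian reweighting. This device was used for halfspaces in [23], and a bounded Gaussian weight also appears in [7]. The point here is that one sample of size $O(D/w^2)$ serves at all scales.

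For a unit vector $u$ and $0<\rho\le1$, put
$$\lambda=\sqrt{\rho^{-2}-1},\qquad A=I+(\rho^{-1}-1)uu^\top,\qquad\varphi(x)=e^{-\lambda^2(u^\top x)^2/2}.$$
Let $M=\mathbb E[\varphi(x)(I-Axx^\top A)]$, and let $\hat M$ be the corresponding sample average.

Since $\varphi(x)e^{-\|x\|^2/2}=e^{-\|Ax\|^2/2}$, reweighting makes $Ax$ standard Gaussian on the image of each hyperplane, and on $\mathbb R^D$ for outliers. With $\theta_k=\angle(u,b_k^*)$, this gives
$$M=\sum_kw_kp_k\tilde b_k\tilde b_k^\top,\qquad\mathbb E\varphi=w_0\rho+\sum_kw_kp_k,\tag{9}$$
where
$$\tilde b_k=\frac{A^{-1}b_k^*}{\|A^{-1}b_k^*\|},\qquad p_k=\frac\rho{\|A^{-1}b_k^*\|}=\frac\rho{\sqrt{\rho^2\cos^2\theta_k+\sin^2\theta_k}}.$$

**Lemma A.3.** *If $n\ge D$, then w.h.p., simultaneously for all $u$ and $\rho$, both $\|\hat M-M\|$ and the sampling error of $\mathbb E\varphi$ are at most $C\sqrt{D/n}$, with $C$ universal.*

*Proof.* The function $\varphi$ is the average of the indicators of the slabs $\mathcal S=\{\lambda|u^\top x|\le r\}$, where $r$ has tail $e^{-r^2/2}$. It therefore suffices to bound the sampling errors of $1_{\mathcal S}$ and $1_{\mathcal S}(v^\top Ax)^2$ by $C(1+r^2)\sqrt{D/n}$, uniformly over unit vectors $v$. Write
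$$1_{\mathcal S}(v^\top Ax)^2=\int_0^\infty2t\,1\{x\in\mathcal S,\ |v^\top Ax|>t\}\,dt.$$

The slabs and the sets in the integrand belong to a class of VC dimension $O(D)$. On $\mathcal S$ we have $|v^\top Ax|\le r+|v^\top x|$. So for $t\ge r+i$, the set in the integrand has probability at most $2e^{-i^2/2}$.

The relative VC bound [22] states that, w.h.p., all sets in such a class with probability at most $p\le1$ have sampling error at most $C(\sqrt{p\tau}+\tau)$. Here $\tau=(D/n)\log(e/p)$. Apply it with $p=\min\{1,2e^{-i^2/2}\}$ for $0\le i\le i_*:=\lceil2\sqrt{\log(en/D)}\rceil$. This handles $1_{\mathcal S}$. It also bounds the contribution of $t\le r+i_*$ by
$$C(1+r^2)\big(\sqrt{D/n}+i_*^4D/n\big).$$

The rest of the integral is at most $(r+|v^\top x|)^2\,1\{|v^\top x|>i_*\}$. Its expectation is at most $C(1+r^2)D/n$.

By the same VC bound, at most $Ci_*^2D$ sample points have $|v^\top x|>i_*$. For $D\le m\le n$, a net argument and a union bound show that w.h.p. every $m$-row submatrix of $X$ has squared norm at most $Cm\log(en/m)$. The empirical remainder is therefore at most $C(1+r^2)i_*^4D/n$.

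Finally, $i_*^4D/n\le C\sqrt{D/n}$. ∎

**Proof of Theorem 5.3.** Choose $C$ so that the errors in Lemma A.3 are at most $\epsilon w$, for a small universal $\epsilon$. We measure the distance between lines by the sine of their angle, which is a metric.

*Refinement.* Given $u$ and $\rho$, we construct $e^{O(K)}$ candidates such that every normal within distance $\rho$ of $u$ is within $\rho/2$ of a candidate.

By (9), the $(K+1)$st singular value of $\hat M$ is at most $\epsilon w$. Randomized subspace iteration [21] finds a rank-$K$ projector $P$ with $\|(I-P)\hat M\|\le2\epsilon w$. It uses $O(\log(D/\Delta))$ products and fails with probability at most $\Delta/D$.

If $\sin\theta_k\le\rho$, then $p_k\ge1/\sqrt2$. All terms of $M$ in (9) are positive semidefinite, so $\|(I-P)\tilde b_k\|^2\le3\sqrt2\,\epsilon$. A net of size $e^{O(K)}$ in the unit sphere of the range of $P$ thus contains a vector $v$ with $\|v-\tilde b_k\|\le1/6$.

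Take the directions $Av$ as candidates. We have $A\tilde b_k=(p_k/\rho)b_k^*$, $\|A\|=1/\rho$ and $\|(I-b_k^*b_k^{*\top})A\|\le\sqrt2$. Hence
$$\sin\angle(Av,b_k^*)\le\frac{\sqrt2/6}{(1/\sqrt2-1/6)/\rho}<\frac\rho2.$$

*Pruning.* Suppose that at most $K$ centers cover the normals at radius $\rho$. Apply refinement $\lceil\log_2(14/w)\rceil$ times. This gives $(2/w)^{O(K)}$ candidates covering the normals at some radius $\rho'\le w\rho/14$.

Keep the candidates whose empirical mean of $\varphi$ at scale $\rho'$ is at least $w/2$. By (9), every candidate within $\rho'$ of a normal survives. Conversely, a survivor has $\mathbb E\varphi\ge w/3$. Since every $p_k\ge\rho'$, some $p_k$ is then at least $w/3$, so the survivor is within $3\rho'/w$ of a normal.

Choose a maximal set of survivors with pairwise distances greater than $6\rho'/w$. It has at most $K$ elements, and it covers the normals at radius $7\rho'/w\le\rho/2$.

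*Termination.* Start with an arbitrary center and $\rho=1$. After $O(\log(2/\Delta))$ rounds, the radius is below $\min\{c_0,1/3\}\Delta$. The total failure probability of the subspace iterations is $o(1)$. The centers now correspond one-to-one to the normals, and Lemma A.2 recovers every cluster. The remaining points are the outliers. ∎
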